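# Duration Diff-in-Diff with Individual Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deaner and Ku (2024) identify treatment effects on duration outcomes from a fixed linear relationship between group hazard rates. Unobserved heterogeneity can break this relationship even when all individual hazards move in parallel. We give each individual's untreated hazard its own intercept and its own loadings on $r$ unobserved factors, with a nonparametric distribution that may differ across groups. Under a rank condition on the control groups, continuous-time data identify the effect on the treated if time and the cumulative factors satisfy no analytic equation near some pre-treatment date. We then take the factors to be random and imperfectly predictable, and place uniform bounds on the model. With $m$ observation dates per unit of time, the identified set almost surely has width at most $\exp(-m^{1/(r+1)-o(1)})$, and this exponent cannot be improved. Once $m$ exceeds a power of $\ln n$, effects are estimable at a polynomial rate in the sample size $n$, though not uniformly at the root-$n$ rate. If the number of types is bounded, finitely many dates give point identification and the root-$n$ rate.

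---

Policy evaluations often compare how quickly a treated group and one or more control groups leave a state such as unemployment. Deaner and Ku (2024) explain why parallel trends in mean outcomes is ill-suited to these comparisons. Their Theorems 1 and 2 identify treatment effects when, absent treatment, the treated group's hazard rate is a fixed affine function of the control groups' hazard rates.

Consider what this requires when workers differ in their job prospects. Those with good prospects leave first, so each group's hazard is an average over a changing population. If the groups start with different mixes of workers, this selection proceeds at different speeds. The gap between group hazards then drifts, even if every shock moves every worker's hazard by the same amount. In linear diff-in-diff, individual fixed effects average into a group effect and cancel. In a duration model they do not.

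We therefore move the restriction from groups to individuals. We assume that individual $i$ has untreated hazard $A_i+B_i\cdot\lambda(t)$, where $\lambda$ is an unobserved path of $r$ factors. The researcher does not know $r$, $\lambda$, or the distribution of $(A_i,B_i)$ in any group. The model of Deaner and Ku is the case in which all members of a group are identical.

Theorem 1 shows that continuous-time data still identify treatment effects. We require the control groups' mean loadings to have rank $r$, and the factors to satisfy a condition we call analytic independence. Under the rank condition, the treated group's untreated survival is locally an analytic function of time and the controls' survival. Irregular pre-treatment shocks reveal this function.

Identification by analytic continuation can be too fragile to use, and real data are recorded at finitely many dates. Our main result, Theorem 2, addresses both concerns. It assumes uniform bounds on the model, and factors that cannot be predicted too precisely over short horizons. An error of size $\varepsilon$ in the survival curves, observed at $m$ dates per unit of time, then almost surely moves the treatment effects by at most a constant times
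$$\varepsilon^{\theta}+\exp(-m^{\kappa}).$$
Here $\kappa$ is any number below $1/(r+1)$, and $\theta>0$ depends on $\kappa$ and the realized factors. The threshold $1/(r+1)$ is sharp. With a bounded number of types and large enough $m$, the bound improves to a constant times $\varepsilon$. Theorem 3 turns these bounds into estimation rates and confidence sets.

The larger model asks more of the data. Two pre-treatment dates can suffice in Deaner and Ku, whereas we use frequent observation and irregular shocks. Theorem 2(ii) and Proposition 1(iii) show that neither requirement can simply be dropped. Our constants are not explicit, and we do not study computation.

### Related Literature

The closest work is Deaner and Ku (2024), whose setting we adopt. Hunt (1995) uses a proportional hazards diff-in-diff, and Athey and Imbens (2006) and Wooldridge (2023) develop nonlinear diff-in-diff more generally. Our hazard combines the additive form of Aalen (1989) with interactive fixed effects (Bai, 2009; Abadie, Diamond and Hainmueller, 2010).

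Several recent papers allow for latent heterogeneity in related designs. Han and Shah (2025) construct synthetic controls for survival outcomes under a low-rank structure across units. Our curves need not have low rank, because a mixture over a continuum of types is nonlinear in the factors. Ahn and Kasahara (2026) use short panels and finitely many latent types, with untreated transition probabilities that agree across groups within a type. We allow a continuum of types, and the groups' supports may be disjoint. Zhang (2026) matches individuals on long outcome histories. In a single spell, all survivors have the same history.

Elbers and Ridder (1982) and Heckman and Singer (1984) separate heterogeneity from duration dependence using regressors, and Liu (2026) describes what survival curves leave undetermined about individual hazards. We recover the counterfactual without making that separation. Analyticity of Laplace transforms is a familiar tool here (Abbring and van den Berg, 2003; Brinch, 2007). Gaillac and Gautier (2021) use sets of uniqueness to identify random coefficient models with observed regressors. The corresponding variables in our model are latent.

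Theorem 2 rests on showing that an unpredictable path is, in a quantitative sense, not pluripolar. Diederich and Fornæss (1982) construct a smooth curve that is not pluripolar, while Coman, Levenberg and Poletsky (2005) show that quasianalytic curves are pluripolar. We borrow Demailly's (1992) method of approximating plurisubharmonic functions. We also combine bounded conditional densities with a counting argument, in the spirit of Haghtalab, Roughgarden and Shetty (2021). The result for finitely many types uses the ideal-theoretic argument of Françoise and Yomdin (1997).

## 1 Motivation and Background

Time runs over $[1,T]$. Individual $i$ belongs to a group $G_i\in\{1,\dots,K\}$, and $Y_{i,t}$ indicates that her spell has ended by $t$. Group 1 is treated after $t^*$, where $2\le t^*<T$ are integers. A superscript $(0)$ marks the counterfactual without treatment. We take all spells to be in progress at $t=1$; otherwise one conditions on $Y_{i,1}=0$. Write
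$$S_{k,t}=P(Y_{i,t}=0\mid G_i=k),\qquad R_{k,t}=-\ln S_{k,t}.$$
The target is the average effect on the treated,
$$\tau_t=E[Y_{i,t}-Y^{(0)}_{i,t}\mid G_i=1]=S^{(0)}_{1,t}-S_{1,t}.$$
We keep the first two assumptions of Deaner and Ku.

**Assumption 1 (Absorbing State).** The binary processes $Y_{i,t}$ and $Y_{i,t}^{(0)}$ are nondecreasing in $t$.

**Assumption 2 (No Anticipation or Spill-Overs).** $Y_{i,t}=Y^{(0)}_{i,t}$ whenever $t\le t^*$ or $G_i\ne1$.

### 1.1 Restrictions on Group Hazards

Let $h_k^{(0)}$ be the untreated hazard of Group $k$. Deaner and Ku assume
$$h_1^{(0)}(t)=\beta_1+\sum_{k=2}^K\beta_kh_k^{(0)}(t).\tag{1.1}$$
Integrating makes $R^{(0)}_{1,t}$ a linear function of $(t-1,R_{2,t},\dots,R_{K,t})$. If pre-treatment data determine the coefficients, the counterfactual follows. With two groups, $\beta_2=1$ is their common dynamics condition and $\beta_1=0$ is proportional hazards.

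### 1.2 Consequences of Heterogeneity

Let individual hazards be $A_i+\lambda(t)$, so that they are exactly parallel. Suppose $A_i=0$ in Group 2, while $A_i$ is standard exponential in Group 1. Then $S^{(0)}_{1,t}=S_{2,t}/t$, and the gap between group hazards is $1/t$.

With pre-treatment data at $t=1,2$, the common dynamics formula imputes $S_{2,t}\,2^{-(t-1)}$. At $t=4$ this is half the true counterfactual survival. The method therefore reports an effect where there is none, and it has no spare date on which to test pre-trends.

## 2 Model and Identification

Let $\lambda:[1,T]\to\mathbb R^r$ be integrable, with $r\geq1$. Put
$$d=r+1,\qquad \Lambda(t)=\int_1^t\lambda(s)\,ds,\qquad z(t)=(t-1,\Lambda(t))\in\mathbb R^d.$$
Individual $i$ has an unobserved type $U_i=(A_i,B_i)\in\mathbb R^d$, with distribution $F_k$ in Group $k$. Probabilities over individuals are conditional on the path $\lambda$.

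**Assumption 3 (Individual Factor Model).** Given $U_i$ and $G_i$, the untreated hazard is $A_i+B_i\cdot\lambda(t)\ge0$. For each $k$ and each $t\in(1,T]$, the transform $L_k(z)=\int e^{-u\cdot z}dF_k(u)$ is finite near $z(t)$.

The finiteness condition holds if types are bounded. It also holds, with no moment restrictions, if types are nonnegative and the factors are positive. Writing $\psi_k=-\ln L_k$, we have
$$R^{(0)}_{k,t}=\psi_k(z(t)),\tag{2.1}$$
and $\psi_k$ is real analytic near $z(t)$.

**Assumption 4 (Rank).** For each $t\in(1,T]$, the $(K-1)\times r$ matrix $\Gamma(t)$ with rows $E[B_i\mid G_i=k,Y^{(0)}_{i,t}=0]$, $k\ge2$, has rank $r$.

The matrix $\Gamma(t)$ is the Jacobian of $(\psi_2,\dots,\psi_K)$ in the last $r$ coordinates at $z(t)$. With one factor, Assumption 4 holds if a single control group has positive loadings.

A *structure* $\sigma$ consists of $(r,\lambda,F_1,\dots,F_K)$ satisfying Assumptions 3 and 4, together with an arbitrary continuation of Group 1's factual survival curve after $t^*$. Assumptions 1 and 2 then determine all the factual curves. Treatment effects are unrestricted. We mark the components of a second structure with tildes.

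Every collection of curves satisfying (1.1) arises from a structure. Take $\lambda=(h_2^{(0)},\dots,h_K^{(0)})$. Give each control group a zero intercept and a unit loading on its own factor, and give Group 1 the single type $(\beta_1,\dots,\beta_K)$. Then $\Gamma(t)$ is the identity.

### 2.1 Identification in Continuous Time

Call the factors *analytically independent* if there is a $t_0\in(1,t^*)$ with the following property. Any real analytic function on a ball around $z(t_0)$ that vanishes at $z(t)$ for all $t$ near $t_0$ is identically zero.

**Theorem 1.** *Let $\sigma$ be a structure with analytically independent factors. Let $\tilde\sigma$ be any structure, with any number of factors, such that $\tilde S_{k,t}=S_{k,t}$ for all $k$ and all $t\in[1,T]$. Then $\tilde\tau_t=\tau_t$ for all $t$.*

Assumption 4 lets us solve locally for $\Lambda$ from $r$ control curves. This makes $R_{1,t}^{(0)}$ an analytic function of time and those curves. Analytic independence determines the function near $t_0$, and the proof continues it along the observed path of the controls.

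**Remark 1: Comparison to Deaner and Ku (2024).** By the same change of coordinates, analytic independence says that time and $r$ observed control curves satisfy no *analytic* equation. With unconstrained coefficients, the uniqueness condition in their Theorem 2 says that time and the control curves satisfy no *linear* equation. Both results accommodate $K-1$ factors with $K-1$ controls.

**Remark 2: The Two Leading Cases.** Two smaller models need no analytic independence. If $r=1$ and $B_i=1$ is imposed, then $R^{(0)}_{1,t}-R_{2,t}$ is analytic in $t$. If instead $r=1$, $A_i=0$, $B_i>0$ and $\lambda>0$ are imposed, then $R^{(0)}_{1,t}$ is an analytic function of $R_{2,t}$ alone. In either case, continuation in one variable identifies the counterfactual within the smaller model.

For a primitive condition, we treat the factor path as random.

**Assumption 5 (Unpredictable Shocks).** The path $\lambda$ is almost surely bounded. The law of $\Lambda$ is absolutely continuous with respect to a law $\mathbb Q$ on continuous paths with the following property. For some $C,b>0$ and all $1\le s<t\le T$, the conditional density of $\Lambda(t)$ given the path up to $s$ is at most $C(t-s)^{-b}$.

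This is a form of local nondeterminism (Berman, 1973). It is most natural when $t$ is calendar time. For an example, let the components of $\lambda$ be independent continuous Gaussian processes
$$\bar\lambda_j(t)+\int^t g(t-v)\,dW_j(v),$$
where $W_j$ is a Brownian motion and $g(x)\ge cx^a$ near zero for some $c>0$ and $a\geq 0$. Given the Brownian motions up to $s$, each component of $\Lambda(t)$ has variance $\int_0^{t-s}(\int_0^xg)^2dx\ge c'(t-s)^{2a+3}$, which gives the density bound.

Brownian and Ornstein–Uhlenbeck shocks are included, as are their iterated integrals. The trend $\bar\lambda$ is arbitrary and the noise may be arbitrarily small. We may also condition on any event of positive probability, such as the factors remaining in a bounded positive range.

**Proposition 1.**

*(i) If $r=1$ and $\Lambda$ fails to be analytic at a sequence of distinct dates converging to a point of $(1,t^*)$, then the factor is analytically independent.*

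*(ii) Under Assumption 5, the factors are almost surely analytically independent.*

*(iii) Suppose $F_1$ dominates a positive multiple of Lebesgue measure on some cube in $\mathbb R^d$. If a real polynomial vanishes at $z(s)$ for all $s\le t^*$ but not at $z(t)$, then $\tau_t$ is not identified.*

Part (iii) applies, for instance, when $\lambda$ takes finitely many constant steps before treatment and $z(t)$ lies on none of the lines that extend the resulting segments of the path.

### 2.2 Identification from Finitely Many Dates

Suppose the curves are observed only on $\mathcal T_m=\{1,1+1/m,\dots,T\}$. Let $|\cdot|$ denote the maximum norm. For $M\ge1$, let $\mathcal M(M)$ contain the structures such that, for all $k$ and all $t\in[1,T]$,
$$|\lambda(t)|\le M,\qquad R^{(0)}_{k,t}\le M,\qquad \int e^{\|u\|_1/M-u\cdot z(t)}dF_k(u)\le M,$$
and the smallest singular value of $\Gamma(t)$ is at least $1/M$. These are quantitative versions of Assumptions 3 and 4. The number of factors varies within the class, and no smoothness is imposed on $\lambda$ or $F_k$.

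Let $\mathcal M_J(M)$ be the subclass in which each $F_k$ is supported on at most $J$ points of $[-M,M]^{r+1}$. For a true structure $\sigma\in\mathcal M(M)$, define
$$W(m,\varepsilon)=\sup\Big\{\max_{t\in\mathcal T_m}|\tilde\tau_t-\tau_t|\;:\;\tilde\sigma\in\mathcal M(2M),\ \max_{k,\,t\in\mathcal T_m}|\tilde S_{k,t}-S_{k,t}|\le\varepsilon\Big\}.$$
Define $W_J$ in the same way with $\mathcal M_J(2M)$. Thus $W(m,0)$ is the radius of the identified set around the truth. The factor 2 keeps the truth away from the edge of the class. The competing structures need not have unpredictable factors.

**Theorem 2.** *Suppose Assumption 5 holds with $r$ factors. For almost every path $\lambda$, the following statements hold for every $\sigma\in\mathcal M(M)$ with that path.*

*(i) For each $0<\kappa<1/(r+1)$ there are $\theta\in(0,1]$ and $C<\infty$ such that, for all $m\ge1$ and $\varepsilon\ge0$,*
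$$W(m,\varepsilon)\le C\big(\varepsilon^\theta+\exp(-m^\kappa)\big).$$

*(ii) If $F_1$ dominates a positive multiple of Lebesgue measure on some cube, then there is a $C<\infty$ such that, for all large $m$,*
$$W(m,0)\ge\exp\big(-Cm^{1/(r+1)}\ln m\big).$$

*(iii) If $\sigma\in\mathcal M_J(M)$, there are $m_0$ and $C<\infty$ such that $W_J(m,\varepsilon)\le C\varepsilon$ for all $m\ge m_0$ and $\varepsilon\ge0$. In particular, the effects at the observation dates are point identified within $\mathcal M_J(2M)$.*

The constants may depend on the path and on $M,K,T,t^*,\kappa,J$. In part (ii) they may also depend on $F_1$.

**Remark 3: The Exponent.** Under the condition in (ii), the first two parts give
$$W(m,0)=\exp\big(-m^{1/(r+1)+o(1)}\big).$$
The exponent reflects a count of coefficients. A polynomial of degree $N$ in $r+1$ variables has about $N^{r+1}$ of them, so it can vanish at $m$ given points once $N$ is of order $m^{1/(r+1)}$. Part (i) says that along an unpredictable path, no bounded analytic function hides from the data much better than such a polynomial.

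## 3 Estimation and Inference

Suppose we sample $n$ individuals independently from each group and observe their outcomes on $\mathcal T_m$. Let $\hat S_{k,t}$ be the empirical survival curves, and set
$$\Delta_n(\tilde\sigma)=\max_{k,\,t\in\mathcal T_m}|\tilde S_{k,t}-\hat S_{k,t}|.$$
Let $\hat\tau$ be the path of effects of a structure that minimizes $\Delta_n$ over $\mathcal M(M)$ to within $n^{-1/2}$. Let $\mathcal C_n$ collect the paths of effects of all $\tilde\sigma\in\mathcal M(M)$ with
$$\Delta_n(\tilde\sigma)\le\sqrt{\ln(2K/\alpha)/(2n)}.$$
An empty $\mathcal C_n$ rejects the model. Neither procedure requires a choice of $r$.

**Theorem 3.** *Let the true structure belong to $\mathcal M(M)$.*

*(i) For every $n$ and $m$, $\mathcal C_n$ contains $\tau$ with probability at least $1-\alpha$.*

*(ii) Suppose Assumption 5 holds and $m\ge(\ln n)^{1/\kappa}$ for some $0<\kappa<1/(r+1)$. For almost every $\lambda$, both $\max_{t\in\mathcal T_m}|\hat\tau_t-\tau_t|$ and the diameter of $\mathcal C_n$ in the maximum norm on $\mathcal T_m$ are $O_p(n^{-\theta/2})$, with $\theta$ as in Theorem 2(i). If the truth lies in $\mathcal M_J(M)$ and the procedures use that class, both are $O_p(n^{-1/2})$ for any $m\ge m_0$.*

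*(iii) There is an $M'$, depending only on $M$ and $T$, with the following property. Fix $t\in(t^*,T]$ and*
$$\theta'>\bar\theta_t:=\frac{\ln(1-1/t)}{\ln(1-1/t^*)}.$$
*For any sequence of estimators $\check\tau_t$, even with continuous-time data and known $\lambda$,*
$$\liminf_{n\to\infty}\ \sup P\big(|\check\tau_t-\tau_t|>n^{-\theta'/2}\big)\ge\tfrac12,$$
*where the supremum is over structures in $\mathcal M(M')$ with the given path $\lambda$.*

Since $\bar\theta_t<1$, the root-$n$ rate is not uniformly attainable with nonparametric heterogeneity. Parts (ii) and (iii) do not determine the best exponent of $n$, and we leave that question open.

## Appendix A: Additional Results

This appendix shows that an analytic function cannot be small along an unpredictable path unless it is small nearby. Write $D(x,\rho)$ for the closed complex polydisc with center $x$ and radius $\rho$. An unnumbered constant $C$ may change from line to line. We use four standard facts.

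**(F1) Three circles.** For holomorphic $f$, the function $v(w)=\ln\max_{D(x,w)}|f|$ is nondecreasing and convex in $\ln w$. So if $w<w_1<w_2$ and $v(w_2)\le0$, then
$$v(w)\ge v(w_1)\,\frac{\ln(w_2/w)}{\ln(w_2/w_1)}.$$

**(F2) Taylor approximation.** If $|f|\le1$ on $D(x,3\rho)$, its Taylor polynomial of degree $N$ at $x$ is within $3^{-N}$ of $f$ on $D(x,\rho)$.

**(F3) Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $s$ real polynomials of degree at most two in $\ell$ variables takes at most $(50s)^\ell$ sign patterns in $\{-,0,+\}^s$.

**(F4) Extension from a point** (Ohsawa and Takegoshi, 1987). Let $\Omega\subset\mathbb C^d$ be an open polydisc, let $\phi$ be plurisubharmonic on $\Omega$, and let $\phi(\zeta)>-\infty$. There is a holomorphic $g$ on $\Omega$ with $g(\zeta)=e^{\phi(\zeta)}$ and $\int_\Omega|g|^2e^{-2\phi}\le C_\Omega$. The constant depends only on $\Omega$.

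### A.1 Polynomials at Unpredictable Points

Call a polynomial $p$ *$w$-flat at $x$* if $\max_{D(x,w)}|p|\le2|p(x)|$.

**Lemma 1.** *Fix $q\ge1$, $b>0$ and $\gamma\ge2(b+2q+3)$. Let $m$ be large in terms of these constants, and put $w=m^{-\gamma}$. Let $Z_1,\dots,Z_l$, with $l\le m$, be random vectors in $\mathbb R^q$, each with conditional density at most $m^b$ given its predecessors. Let $V$ be a complex vector space of dimension at most $v\geq1$, whose elements are tuples $(p_1,\dots,p_l)$ of polynomials on $\mathbb C^q$ of degree at most $m$.*

*With probability at least $1-m^{-4}$, every element of $V$ has fewer than $(4q+6)v$ indices $j$ for which $|Z_j|\le m$ and $p_j$ is not $w$-flat at $Z_j$.*

*Proof.* Call a point $x$ of the lattice $w\mathbb Z^q\cap[-2m,2m]^q$ *singular* for $p$ if
$$8qw\,|\partial_i\partial^\alpha p(x)|>|\partial^\alpha p(x)|\quad\text{for some } i \text{ and some } |\alpha|\le m.\tag{A.1}$$
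If $x$ is not singular, then $|\partial^\alpha p(x)|\le(8qw)^{-|\alpha|}|p(x)|$ for all $\alpha$. Taylor's formula gives
$$|p(y)-p(x)|\le(e^{1/4}-1)|p(x)|\le|p(x)|/3\qquad\text{on } D(x,2w).$$
So $p$ is $w$-flat at every point within $w$ of $x$. It therefore suffices to count *hits*, meaning indices $j$ for which $Z_j$ lies in a cube of side $w$ centered at a singular point of $p_j$.

Fix $(i,\alpha)$ and a lattice line in direction $i$. Let $g$ be the restriction of $\partial^\alpha p$ to that line. Inequality (A.1) forces $g$ to be nonconstant. Since $|g'/g|$ is at most $m$ divided by the distance to the nearest root, it also forces $x$ to lie within $8qwm$ of a root. This leaves at most $m(16qm+1)$ points on the line.

There are at most $(5m/w)^{q-1}$ lines in each direction and at most $q(m+1)^q$ pairs $(i,\alpha)$. Hence the singular cubes of any one polynomial have total volume at most $m^{2q+2}w$.

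Let $L=(4q+6)v$ and fix an element of $V$. Conditioning successively, and summing over sets of $L$ indices, the probability of at least $L$ hits is at most
$$m^L(m^{b+2q+2}w)^L\le w^{L/2}.$$

The singular sets of an element of $V$ are determined by the signs of at most $m(5m/w)^qq(m+1)^q$ quadratic forms in at most $2v$ real variables. For large $m$, fifty times this number is at most $w^{-(q+1)}$. By (F3), at most $w^{-2v(q+1)}$ different configurations of singular sets occur. A union bound over them gives failure probability at most $w^{v}\le m^{-4}$. ∎

**Lemma 2.** *Under Assumption 5 there are constants $\gamma>1$ and $C_0$ such that, almost surely, the following hold for all large $m$, with $w=m^{-\gamma}$.*

*(a) For $1\le N\le m$ and every polynomial $P$ on $\mathbb C^d$ of degree at most $N$, the polynomial $P(t-1,\cdot)$ is $w$-flat at $\Lambda(t)$ for all but $C_0N^d$ dates $t\in\mathcal T_m\cap(1,2]$.*

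*(b) Every Borel set $E\subset[1,2]$ of measure at least $m^{-1/4}$ contains dates $t_1,\dots,t_l$, with $l\le m$, such that every polynomial on $\mathbb C^d$ of degree at most $m^{1/(2d)}$ is $w$-flat at some $z(t_j)$.*

*Proof.* By absolute continuity we may work under $\mathbb Q$. Paths are continuous, so $\max_t|z(t)|\le m$ for large $m$. We apply Lemma 1 with density exponent $b+2$ and $\gamma=2(b+2d+5)$.

For (a), take $Z_j=\Lambda(1+j/m)$. Let $V$ consist of the tuples $(P(j/m,\cdot))_{j\le m}$, so that $\dim V\le(2N)^d$. Sum the failure probabilities over $N\le m$ and apply the Borel–Cantelli lemma.

For (b), split $[1,2]$ into $2m$ equal intervals and discard the first. Divide the rest into two families of alternate intervals. For each family, draw one uniform date $s_j$ from each interval, independently of each other and of $\Lambda$.

Each interval starts at least $1/(2m)$ after time 1 and after the end of its predecessor in the family. So $Z_j=z(s_j)$ has conditional density at most $2m\cdot C(2m)^b\le m^{b+2}$. Apply Lemma 1 to the tuples $(P,\dots,P)$ with $\deg P\le m^{1/(2d)}$. These form a space of dimension at most $2^dm^{1/2}$.

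Markov's inequality and the Borel–Cantelli lemma now give the following. For almost every $\Lambda$, all large $m$ and both families, with conditional probability above $1/2$, every such $P$ is $w$-flat at all but $Cm^{1/2}$ of the points $z(s_j)$.

Fix such a path and a set $E$. One family meets $E$ in measure at least $m^{-1/4}/4$. For that family, the number of $s_j$ in $E$ is a sum of independent indicators with mean at least $m^{3/4}/2$. By Chebyshev's inequality it is at least $m^{3/4}/4$ with probability above $1/2$. Some draw therefore has both properties. Since $m^{3/4}/4>Cm^{1/2}$ for large $m$, the dates of this draw that lie in $E$ prove (b). ∎

### A.2 Analytic Functions Along the Path

The rest of this appendix is deterministic. Fix a path that satisfies the conclusions of Lemma 2 and has $|\lambda|\le M$, where $M\geq1$. Fix $t_0\in[1,3/2]$ and $\rho\in(0,1]$. Put
$$D_a=D(z(t_0),a),\qquad I=[t_0,\,t_0+\rho/(2M)].$$
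Then $I\subset[1,2]$ and $z(I)\subset D_{\rho/2}$. For $H\ge1$, let $\mathcal F_H$ contain the functions holomorphic near $D_{4\rho}$ with
$$\max_{D_{4\rho}}|f|\le1,\qquad\max_{D_\rho}|f|\ge e^{-H}.$$
None of the constants below depends on $f$, $H$ or $m$.

**Lemma 3.** *There is a $C_1$ such that every $f\in\mathcal F_H$ satisfies $|f(z(t))|\ge e^{-C_1H}$ for some $t\in I$.*

*Proof.* Put $u=H^{-1}\ln|f|$, which is plurisubharmonic and nonpositive. For $t\in I$ let $v(t,w)=\max_{D(z(t),w)}u$. We have $v(t,3\rho/2)\ge-1$ and $v(t,3\rho)\le0$, so (F1) gives
$$v(t,w)\ge-\log_2(3\rho/w),\qquad 0<w<\rho.\tag{A.2}$$
Let $w_m=m^{-\gamma}$ and $\delta_m=m^{-1/(4d)}$, and define
$$E_m=\{t\in I:\ v(t,w_m)-v(t,w_{2m})>\delta_m\}.$$
We claim that $|E_m|<m^{-1/4}$ for all $m$ above a threshold that does not depend on $f$ or $H$.

Suppose $|E_m|\ge m^{-1/4}$. Take $t_1,\dots,t_l\in E_m$ from Lemma 2(b). Choose $\zeta_j\in D(z(t_j),w_m)$ with $u(\zeta_j)=v(t_j,w_m)$. Put $\nu=m^{1/(3d)}$. By (F4) with $\phi=\nu u$, there are holomorphic functions $g_j$ on the interior of $D_{4\rho}$ with
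$$g_j(\zeta_j)=e^{\nu u(\zeta_j)},\qquad\int|g_j|^2e^{-2\nu u}\le C.$$

Let $g=\sum_jc_jg_j$, with the $c_j$ independent and uniform on the unit disc. Conditioning on the other coefficients, the event $|g(\zeta_j)|<e^{\nu u(\zeta_j)}/(2m)$ has probability at most $1/(4m^2)$. So for some choice of coefficients,
$$|g(\zeta_j)|\ge\frac{e^{\nu u(\zeta_j)}}{2m}\ \text{ for all }j,\qquad\int|g|^2e^{-2\nu u}\le Cm^2.\tag{A.3}$$
The sub-mean value inequality on $D(z(t_j),w_{2m})$ and the definition of $E_m$ give
$$|g(z(t_j))|\le Cm\,w_{2m}^{-d}\,e^{\nu v(t_j,w_{2m})}\le Cm^{1+\gamma d}e^{-\nu\delta_m}e^{\nu u(\zeta_j)}.\tag{A.4}$$
Since $u\le0$, the same inequality gives $|g|\le Cm$ on $D_{3\rho}$.

Let $P$ be the Taylor polynomial of $g$ at $z(t_0)$ of degree $N=\lfloor m^{1/(2d)}\rfloor$. By (F2), $|g-P|\le Cm3^{-N}$ on $D_\rho$. By (A.2), $e^{\nu u(\zeta_j)}\ge e^{-C\nu\ln m}$. Now $\nu\ln m=o(N)$, and $\nu\delta_m=m^{1/(12d)}$. Hence both the approximation error and the right side of (A.4) are $o(1/m)\,e^{\nu u(\zeta_j)}$, uniformly in $f$, $H$ and $j$.

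By (A.3), for large $m$ we obtain $|P(\zeta_j)|>2|P(z(t_j))|$ for every $j$. This contradicts Lemma 2(b) and proves the claim.

Choose $i_1$ so large that the claim and (A.2) apply for $m\ge2^{i_1}$, and that $\sum_{i\ge i_1}2^{-i/4}<|I|$. Some $t\in I$ then lies outside $E_{2^i}$ for all $i\ge i_1$. At this date,
$$u(z(t))=\lim_{i\to\infty}v(t,w_{2^i})\ge v(t,w_{2^{i_1}})-\sum_{i\ge i_1}\delta_{2^i}\ge-C_1.\qquad∎$$

The next lemma shows that the date can be taken on the observation grid.

**Lemma 4.** *Fix $0<\kappa<1/d$. There are $m_0$ and $C_2\geq1$ such that, if $m\ge m_0$ and $1\le H\le m^\kappa$, every $f\in\mathcal F_H$ satisfies $|f(z(t))|\ge e^{-C_2H}$ for some $t\in\mathcal T_m\cap I$.*

*Consequently, for $m\ge m_0$, every $f$ holomorphic near $D_{4\rho}$ with $|f|\le1$ there satisfies*
$$\max_{D_\rho}|f|\le e\Big(\max_{t\in\mathcal T_m\cap I}|f(z(t))|\Big)^{1/C_2}+\exp(-m^\kappa).\tag{A.5}$$

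*Proof.* Take $t_1$ from Lemma 3. Put $a=(1-d\kappa)/2$ and $\ell=m^{-a}$. Let $I'\subset I$ be an interval of length $\ell$ that contains $t_1$. It contains $n_0\sim m^{1-a}$ grid dates greater than 1. Since $1-a>d\kappa$, we have $H^d=o(n_0)$ uniformly in $H\leq m^\kappa$.

*Step 1: $f(t-1,\Lambda(t_1))$ is not small at half of these dates.* Let $F(s)=f(t_1-1+\ell s,\Lambda(t_1))$ for complex $|s|\le4$. Then $|F|\le1$ and $|F(0)|\ge e^{-C_1H}$. By Jensen's formula, $F$ has $n_1\le C_1H/\ln2$ zeros $a_j$ in $|s|<2$.

Divide $F$ by its Blaschke product for the disc $|s|<2$. The quotient has no zeros there, is bounded by 1, and is at least $e^{-C_1H}$ in modulus at the origin. Harnack's inequality bounds it below by $e^{-3C_1H}$ on $|s|\le1$. On that set each Blaschke factor has modulus at least $|s-a_j|/3$. Hence
$$-\ln|F(s)|\le3C_1H+\sum_{j\le n_1}\ln\frac3{|s-a_j|},\qquad|s|\le1.$$

The grid dates correspond to points $s\in[-1,1]$ with spacing $1/(\ell m)$. For each zero, discard the nearest of these points. The $(i+1)$th nearest point is at distance at least $i/(2\ell m)$ from that zero. So the sum of $\ln(3/|s-a_j|)$ over the remaining points is at most $\sum_{i<n_0}\ln(6\ell m/i)\le Cn_0$.

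These terms are nonnegative, and $n_1=o(n_0)$. By Markov's inequality, at least $n_0/2$ grid dates in $I'$ satisfy
$$|f(t-1,\Lambda(t_1))|\ge e^{-CH}.$$
Call these dates *good*.

*Step 2: shrinking toward the path.* At a good date, $|\Lambda(t)-\Lambda(t_1)|\le M\ell$. Apply (F1) to $f(t-1,\cdot)$ at the center $\Lambda(t)$, with radii $m^{-\gamma}<M\ell<\rho$. The ratio of logarithms in (F1) converges to $\gamma/a$. Therefore, for a constant $C_3\geq1$ and large $m$,
$$\max_{y\in D(\Lambda(t),m^{-\gamma})}|f(t-1,y)|\ge e^{-C_3H}.$$

*Step 3: reaching the path.* Let $P$ be the Taylor polynomial of $f$ at $z(t_0)$ of degree $N=\lceil C_3H\rceil+2$. By (F2), $|f-P|\le e^{-C_3H}/9$ on $D_\rho$. For large $m$ we have $N\le m$ and $C_0N^d<n_0/2$. By Lemma 2(a), $P(t-1,\cdot)$ is $m^{-\gamma}$-flat at $\Lambda(t)$ for some good date $t$. At that date,
$$|f(z(t))|\ge\Big(\frac12\cdot\frac89-\frac19\Big)e^{-C_3H}\ge e^{-(C_3+2)H}.$$

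This proves the first statement. For (A.5), there is nothing to prove if $\max_{D_\rho}|f|\le\exp(-m^\kappa)$. Otherwise apply the first statement with $H=\max\{1,-\ln\max_{D_\rho}|f|\}$. ∎

## Appendix B: Proofs

Write $\psi=(\psi_1,\dots,\psi_K)$. For a set $\mathcal K$ of control groups, define
$$\Psi_{\mathcal K}(s,x)=\big(s,(\psi_k(s,x))_{k\in\mathcal K}\big).$$
By (2.1) and Assumption 2, $\Psi_{\mathcal K}(z(t))$ is observed at every observation date.

**Proof of Theorem 1.** Fix $t\in(1,T]$. By Assumption 4 for $\tilde\sigma$, there is a set $\mathcal K(t)$ of $\tilde r$ controls such that $\tilde\Psi_{\mathcal K(t)}$ is an analytic diffeomorphism on a neighborhood $O_t$ of $\tilde z(t)$.

The control curves agree, so $\tilde\Psi_{\mathcal K(t)}(\tilde z(s))=\Psi_{\mathcal K(t)}(z(s))$ for all $s$. On a small ball $V_t$ around $z(t)$ we can therefore define the analytic maps
$$\chi_t=\tilde\Psi_{\mathcal K(t)}^{-1}\circ\Psi_{\mathcal K(t)},\qquad f_t=\tilde\psi\circ\chi_t-\psi.\tag{B.1}$$
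The map $\chi_t$ preserves the first coordinate. For $s$ close enough to $t$ that $z(s)\in V_t$ and $\tilde z(s)\in O_t$, we have $\chi_t(z(s))=\tilde z(s)$. Hence
$$f_t(z(s))=\big(\tilde R^{(0)}_{k,s}-R^{(0)}_{k,s}\big)_{k\le K}.\tag{B.2}$$

For such $s$ we show that $f_t\equiv0$ if and only if $f_s\equiv0$. Suppose $f_t\equiv0$. Near $z(s)$, the map $\chi_t$ takes values in $O_s$ and satisfies $\tilde\Psi_{\mathcal K(s)}\circ\chi_t=\Psi_{\mathcal K(s)}$. By injectivity, $\chi_t=\chi_s$ near $z(s)$. So $f_s$ vanishes near $z(s)$, and hence on $V_s$.

Conversely, suppose $f_s\equiv0$. Near $z(s)$, the map $\chi_s$ takes values in $O_t$ and satisfies $\tilde\Psi_{\mathcal K(t)}\circ\chi_s=\Psi_{\mathcal K(t)}$. Again the two maps agree near $z(s)$, so $f_t$ vanishes on the connected set $V_t$.

The set $\{t:f_t\equiv0\}$ is therefore open and closed in $(1,T]$. Before treatment, the right side of (B.2) is zero by Assumption 2. Analytic independence then gives $f_{t_0}\equiv0$. So $f_t\equiv0$ for every $t$, and (B.2) at $s=t$ gives $\tilde R^{(0)}_{1,t}=R^{(0)}_{1,t}$. ∎

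**Proof of Proposition 1.** (i) Let $t_0$ be the limit of the dates. Suppose a nonzero analytic $f(s,x)$ vanishes on the path near $t_0$. Divide $f$ by the largest possible power of $s-(t_0-1)$. By continuity, the quotient still vanishes on the path.

By the Weierstrass preparation theorem, we may replace it by a monic polynomial in $x$ with analytic coefficients and no repeated factors. Its discriminant has no zeros on a punctured neighborhood of $t_0-1$. There the roots are simple and locally analytic, and the continuous function $\Lambda$ locally follows one of them. So $\Lambda$ is analytic on a punctured neighborhood of $t_0$, a contradiction.

(ii) Take $t_0=3/2$. A nonzero real analytic function near $z(t_0)$ extends holomorphically. For every small $\rho$, a multiple of it lies in some $\mathcal F_H$. By Lemma 3 it is nonzero at $z(t)$ for some $t$ within $\rho$ of $t_0$.

(iii) Let $P$ be the polynomial. Let $\varphi\ge0$ be a smooth nonzero function supported in the cube. For small $c>0$ define
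$$d\tilde F_1=dF_1+c\,P(\partial)\varphi(u)\,du.$$
This is a nonnegative measure. Integration by parts gives
$$\tilde L_1(z)-L_1(z)=c\,P(z)\int e^{-u\cdot z}\varphi(u)\,du.\tag{B.3}$$
Since $z(1)=0$ and $P(0)=0$, the measure $\tilde F_1$ has mass one. Leave all other components of the structure unchanged. By (B.3), all factual curves are unchanged, but $\tilde S^{(0)}_{1,t}\ne S^{(0)}_{1,t}$. ∎

**Proof of Theorem 2(i).** Rename $2M$ as $M$, so that both structures lie in $\mathcal M(M)$. Suppose their factual curves differ by at most $\varepsilon$ on $\mathcal T_m$. Since $|\tilde\tau_t-\tau_t|\le2$, we may assume that $m$ is large and that $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. The constants in Step 1 depend only on $M$ and $K$.

*Step 1: uniform local maps.* Each $L_k$ is holomorphic inside $D(z(t),1/M)$ and bounded there by $M$. Also $L_k(z(t))\ge e^{-M}$. By Cauchy's estimates, $\operatorname{Re}L_k\ge e^{-M}/2$ on a smaller polydisc of fixed radius. So $\psi_k$, defined with the principal logarithm, has uniformly bounded derivatives of orders up to two on a polydisc of fixed radius around $z(t)$. The same is true of $\tilde\psi_k$ around $\tilde z(t)$.

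By the Cauchy–Binet formula, some $\tilde r\times\tilde r$ minor of $\tilde\Gamma(t)$ is bounded away from zero. Let $\mathcal K(t)$ be its set of rows. The inverse function theorem gives a fixed $\rho_1>0$ such that, on $O_t=D(\tilde z(t),\rho_1)$,
$$|\zeta-\zeta'|\le C\,|\tilde\Psi_{\mathcal K(t)}(\zeta)-\tilde\Psi_{\mathcal K(t)}(\zeta')|.\tag{B.4}$$
Moreover, $\tilde\Psi_{\mathcal K(t)}(O_t)$ contains a polydisc of fixed radius around $\tilde\Psi_{\mathcal K(t)}(\tilde z(t))$.

Untreated survival is at least $e^{-M}$. So for $s\in\mathcal T_m$,
$$|\tilde R^{(0)}_{k,s}-R^{(0)}_{k,s}|\le C\varepsilon\qquad\text{if }k\ge2\text{ or }s\le t^*.\tag{B.5}$$
We can therefore fix $\rho\le\min\{1,\rho_1/4\}$ and $\varepsilon_0$ so small that the following holds for every $t\in\mathcal T_m$. The maps (B.1) are holomorphic near $D(z(t),6\rho)$, and on that polydisc
$$|\chi_t-\tilde z(t)|\le\rho_1/4,\qquad|f_t|\le C.$$

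Let $s,t\in\mathcal T_m$ with $|s-t|\le\rho/M$. Then $|z(s)-z(t)|\le\rho$ and $|\tilde z(s)-\tilde z(t)|\le\rho$. By (B.4) and (B.5), $|\chi_t(z(s))-\tilde z(s)|\le C\varepsilon$. Hence
$$\big|f_t(z(s))-(\tilde R^{(0)}_{k,s}-R^{(0)}_{k,s})_{k\le K}\big|\le C\varepsilon.\tag{B.6}$$

Next let $\zeta\in D(z(s),\rho)$. Both $\chi_s(\zeta)$ and $\chi_t(\zeta)$ lie in $O_s$. The difference
$$\tilde\Psi_{\mathcal K(s)}(\chi_t(\zeta))-\tilde\Psi_{\mathcal K(s)}(\chi_s(\zeta))$$
has first coordinate zero, and its other coordinates are components of $f_t(\zeta)$. By (B.4) at date $s$, $|\chi_s(\zeta)-\chi_t(\zeta)|\le C|f_t(\zeta)|$. Therefore
$$|f_s|\le C|f_t|\qquad\text{on }D(z(s),\rho)\subset D(z(t),2\rho).\tag{B.7}$$

*Step 2: the initial bound.* For $t\in\mathcal T_m$ let $\eta_t=\max_{D(z(t),\rho)}|f_t|$. By (B.5) and (B.6), $|f_1(z(s))|\le C\varepsilon$ at all grid dates in $[1,1+\rho/(2M)]$. Here $f_1$ is the map at date $t=1$. Choose $\kappa'\in(\kappa,1/d)$. Apply (A.5) with $t_0=1$ and exponent $\kappa'$ to each component of $f_1/C$. This gives
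$$\eta_1\le C\big(\varepsilon^{1/C_2}+\exp(-m^{\kappa'})\big).$$

*Step 3: propagation.* By the convexity in (F1), with radii $\rho,2\rho,4\rho$, we have $\max_{D(z(t),2\rho)}|f_t|\le C\eta_t^{1/2}$. Then (B.7) gives $\eta_s\le C\eta_t^{1/2}$ whenever $|s-t|\le\rho/M$.

For $m\ge2M/\rho$, every grid date is reached from 1 in at most $l=\lceil2MT/\rho\rceil$ such steps. So $\eta_t\le C\eta_1^{2^{-l}}$ for all $t\in\mathcal T_m$. By (B.6) at $s=t$,
$$|\tilde\tau_t-\tau_t|\le|\tilde R^{(0)}_{1,t}-R^{(0)}_{1,t}|+\varepsilon\le\eta_t+C\varepsilon.\tag{B.8}$$
Since $\exp(-2^{-l}m^{\kappa'})\le C\exp(-m^\kappa)$, the result follows with $\theta=2^{-l}/C_2$. ∎

**Proof of Theorem 2(ii).** Let $N$ be the least integer with $\binom{N+d}{d}>(t^*-1)m+1$. Then $N\le Cm^{1/d}$. By linear algebra, some nonzero real polynomial $P$ of degree at most $N$ vanishes at $z(t)$ for all grid dates $t\le t^*$. Choose $P$ as a measurable function of the path up to $t^*$, with largest coefficient of absolute value one.

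For large $m$ there are more than $N$ grid dates in $[t^*+1/2,t^*+1]$. Apply Lagrange interpolation, first in time over these dates and then in the other $r$ variables. It shows that one of the dates, $t_m$, satisfies
$$\max_{[-m,m]^r}|P(t_m-1,\cdot)|\ge m^{-CN}.$$
We can choose $t_m$ as a function of $P$.

Brudnyi and Ganzburg (1973) show that a real polynomial $p$ of degree at most $N$ satisfies
$$\sup_V|p|\le(4r|V|/|E|)^N\sup_E|p|$$
for every convex body $V\subset\mathbb R^r$ and every $E\subset V$ of positive measure. So, after enlarging $C$, the subset of $[-m,m]^r$ on which $|P(t_m-1,\cdot)|<m^{-CN}$ has measure below $m^{-2}$.

Under $\mathbb Q$, the density of $\Lambda(t_m)$ given the path up to $t^*$ is uniformly bounded. By the Borel–Cantelli lemma and absolute continuity, almost surely
$$|P(z(t_m))|\ge m^{-CN}\qquad\text{for all large }m.$$

Let the cube in the hypothesis have center $u^0$ and half-width $a$. Put
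$$\varphi(u)=\prod_{j}\big(1-(u_j-u^0_j)^2/a^2\big)_+^{N+1}.$$
This function is $N$ times continuously differentiable. Markov's inequality for derivatives of polynomials gives $|P(\partial)\varphi|\le m^{CN}$. Also $\int e^{-u\cdot z(t_m)}\varphi\,du\ge C^{-1}N^{-d}$.

Define $\tilde F_1$ as in the proof of Proposition 1(iii), with $c=m^{-C'N}$. For $C'$ large, $\frac12F_1\le\tilde F_1\le\frac32F_1$, so the new structure lies in $\mathcal M(2M)$. By (B.3), its factual curves agree with the true ones on $\mathcal T_m$. The same identity gives
$$|\tilde\tau_{t_m}-\tau_{t_m}|\ge m^{-CN}\ge\exp(-Cm^{1/d}\ln m).\qquad∎$$

**Proof of Theorem 2(iii).** Use the maps from part (i), with both structures in $\mathcal M_J(M)$. We claim there is a constant $C$ such that every component $f$ of every such map $f_t$ satisfies
$$\max_{D(z(t),4\rho)}|f|\le C\max_{D(z(t),\rho)}|f|.\tag{B.9}$$

Suppose not, and take a sequence of such functions $f^{(j)}$ along which the ratio diverges. Let $\xi_j$ list the support points and masses of the two structures, together with the centers $z(t_j)$ and $\tilde z(t_j)$. Pass to a subsequence on which $r$, $\tilde r$, $\mathcal K(t_j)$ and the component are fixed, and $\xi_j\to\xi_\infty$.

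The transforms $L_k$ and $\tilde L_k$ are finite exponential sums, so they are jointly holomorphic in $\xi$ and their argument. The bounds of Step 1 hold in the limit. Inequality (B.4) persists on the polydisc of radius $\rho_1/2$, with a larger constant, for complex $\xi$ near $\xi_\infty$.

The holomorphic implicit function theorem therefore gives a bounded holomorphic function $F(\xi,\zeta)$ on $\Xi\times D(0,5\rho)$, where $\Xi$ is a complex neighborhood of $\xi_\infty$. By injectivity, $F(\xi_j,\zeta)=f^{(j)}(z(t_j)+\zeta)$ for large $j$.

Write $F=\sum_\alpha a_\alpha(\xi)\zeta^\alpha$. Cauchy's estimates give $|a_\alpha|\le C(5\rho)^{-|\alpha|}$ on $\Xi$. The ring of holomorphic germs at $\xi_\infty$ is Noetherian. So the ideal generated by all the $a_\alpha$ is generated by those with $|\alpha|\le N_0$, for some $N_0$.

We use Cartan's theorem on division with bounds (Gunning and Rossi, 1965, Chapter II, Section D) in the following form. There are a smaller neighborhood $\Xi'$ and a constant $C$ such that every bounded holomorphic function $a$ on $\Xi$ whose germ lies in this ideal satisfies
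$$|a|\le C\,\sup_\Xi|a|\,\max_{|\beta|\le N_0}|a_\beta|\qquad\text{on }\Xi'.$$
Apply this to each $a_\alpha$. Then bound $|a_\beta(\xi_j)|$ by Cauchy's estimate on $D(0,\rho)$. For large $j$ we obtain
$$|a_\alpha(\xi_j)|\le C(5\rho)^{-|\alpha|}\max_{D(z(t_j),\rho)}|f^{(j)}|.$$
Multiplying by $(4\rho)^{|\alpha|}$ and summing over $\alpha$ bounds the ratio uniformly in $j$. This contradiction proves (B.9).

By (B.9), every nonzero component of $f_1$, divided by its maximum modulus on $D(z(1),4\rho)$, belongs to $\mathcal F_H$ for one fixed $H$. The first statement of Lemma 4 then gives $\eta_1\le C\varepsilon$ for all $m$ above a fixed threshold. By (B.7) and (B.9), each propagation step gives $\eta_s\le C\eta_t$. Inequality (B.8) completes the proof. ∎

**Proof of Theorem 3.** (i) Massart (1990) shows that $P(\sup_t|\hat S_{k,t}-S_{k,t}|>x)\le2e^{-2nx^2}$. A union bound over the groups shows that the true structure passes the test defining $\mathcal C_n$ with probability at least $1-\alpha$.

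(ii) The same inequality gives $\Delta_n(\sigma)=O_p(n^{-1/2})$, uniformly in $m$. So the curves of the fitted structure, and of all structures that generate $\mathcal C_n$, are within $O_p(n^{-1/2})$ of the true curves on $\mathcal T_m$. Apply Theorem 2(i) with $\exp(-m^\kappa)\le1/n$, or Theorem 2(iii).

(iii) Start from the given structure. Add to each treated individual's intercept an independent variable $V\geq0$ whose density is one of
$$p_\infty(a)=\tfrac12e^{-a/2},\qquad p_N(a)=p_\infty(a)+\tfrac14e^{-a}\mathcal L_N(a).$$
Here $N\geq1$ and $\mathcal L_N$ is the Laguerre polynomial. We use the classical formulas
$$|\mathcal L_N(a)|\le e^{a/2},\qquad\int_0^\infty e^{-(s+1)a}\mathcal L_N(a)\,da=\frac{s^N}{(s+1)^{N+1}}.$$
They show that $p_N$ is a density between $\frac12p_\infty$ and $\frac32p_\infty$. After $t^*$, let treated survivors exit at rate one. Both resulting structures lie in $\mathcal M(M')$, for an $M'$ that depends only on $M$ and $T$.

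An untreated spell in Group 1 now ends at the earlier of its original end date and an independent date $X$. With $q_t=1-1/t$, the survival function of $X$ under the two structures is
$$\frac1{2t-1}\qquad\text{and}\qquad\frac1{2t-1}+\frac{q_t^N}{4t}.$$

A treated individual's data are a function of $\min\{X,t^*\}$ and of independent variables whose law is the same under both structures. Under $p_\infty$, the density of $\min\{X,t^*\}$ on $[1,t^*)$ and its atom at $t^*$ are bounded away from zero. Under $p_N$, each changes by at most $CNq_{t^*}^N$. The $\chi^2$ divergence for one observation is therefore at most $CN^2q_{t^*}^{2N}$. The control data have the same law under both structures.

The two values of $\tau_t$ differ by at least $cq_t^N-Cq_{t^*}^N$ for some $c>0$. Choose $\delta>0$ with $(1+\delta)\bar\theta_t<\theta'$, and set
$$N=\Big\lceil\frac{(1+\delta)\ln n}{2\ln(1/q_{t^*})}\Big\rceil.$$
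Then $nN^2q_{t^*}^{2N}\to0$, so the total variation distance between the two samples tends to zero. Since $q_t>q_{t^*}$, the two effects differ by at least $c'n^{-(1+\delta)\bar\theta_t/2}$ for large $n$, which eventually exceeds $2n^{-\theta'/2}$. Under one of the two structures, any estimator therefore errs by more than $n^{-\theta'/2}$ with probability at least $\frac12-o(1)$. ∎
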